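\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\begin{document}

\begin{center}
{\huge \bf Exact Slice Sampling in Many Dimensions}\\[14pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent \textbf{Abstract.} Neal's single-variable slice sampler is valid for every density, and it draws exactly uniformly from the slice whenever the slice is an interval. Existing multivariate methods keep the first property but lose the second, unless they use rejection sampling, whose cost can be exponential in the dimension. I show that both properties can be kept in any dimension, at polynomial cost. The update constructed here uses only values of the density, and needs no bounds on the size or shape of the slice. It satisfies detailed balance for every slice. For a convex slice, its output is exactly uniform, and the expected number of evaluations is polynomial in the dimension and in the logarithms of the slice's radius and volume. The `ideal' slice sampler can therefore be implemented for all quasi-concave densities. Applied to the whole region under the density, in suitable coordinates, the same update remains valid for every distribution, and gives exact, independent draws from every log-concave distribution and from many with heavy tails. The degree of the polynomial is high, so these results concern what is possible rather than what is yet practical.

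\section{Introduction}

A slice sampler for a density proportional to $f(x)$ picks a level $y$ uniformly from $(0,f(x_0))$, where $x_0$ is the current point, and then moves within the slice $S=\{x: y<f(x)\}$. Neal (2000, Section~4) showed how to make this move in one dimension using only evaluations of $f$. His doubling and shrinkage procedures, with no limit placed on the interval, have three properties.
\begin{enumerate}
\item[1)] They satisfy detailed balance, whatever the slice may be. This is his main theorem.
\item[2)] If the slice is an interval, the new point is exactly uniform on it. For a unimodal density, tuning on the basis of past iterations is therefore harmless.
\item[3)] On such a slice, the expected cost grows only logarithmically with the error in the initial guess at its width.
\end{enumerate}
The first property means that the user need not know whether the density is unimodal. The others mean that the method takes full advantage of unimodality when it is present.

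Neal also gave multivariate methods, for which he proved only the first property. He noted that his procedures for enclosing the slice are hard to generalize, and he listed none of the multivariate methods as allowing retrospective tuning. Later work has generally regarded exact sampling from a high-dimensional slice as infeasible, and has asked how much is lost by doing without it.

In this paper, I extend the theorem to $\RR^n$ with all three properties, convex sets taking the place of intervals. The expected cost is polynomial in $n$ and in the logarithms of the radius and volume of the slice. The procedure is not told whether the slice is convex, and is not given any ball inside or outside it.

Section~\ref{sec-prev} reviews earlier work. The theorem is stated in Section~\ref{sec-idea}, and the procedure is described and the theorem proved in Section~\ref{sec-proc}. In Section~\ref{sec-dens}, I apply it to densities, obtaining first the ideal slice sampler, and then an update that yields independent points. Section~\ref{sec-disc} discusses the limits of these results.

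\section{Earlier ways of sampling from a slice}\label{sec-prev}

The sampler that draws exactly uniformly from each slice is called `ideal' or `simple'. Its convergence has been analysed by Roberts and Rosenthal (1999) and by Natarovskii, Rudolf, and Sprungk (2021), among others. In one dimension, Neal's procedures implement it for unimodal densities. Their expected cost has been analysed in detail by Campbell (2026).

In higher dimensions, one can sample exactly by rejection from an enclosing box, if such a box is known. Even for a ball, the expected number of trials then grows faster than exponentially with $n$. Shrinking the box after a rejection, as in Neal's hyperrectangle method, removes parts of the slice, so the result is no longer uniform. The adaptive methods of Thompson and Neal (2010) are also inexact, as is sampling along a random line. \L atuszy\'nski and Rudolf (2014) and Power, Rudolf, Sprungk, and Wang (2024) bound the loss that such `hybrid' methods suffer relative to the ideal sampler.

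Approximately uniform points in a convex body can be generated in polynomial time. This was first shown by Dyer, Frieze, and Kannan (1991); for much better bounds, see Lov\'asz and Vempala (2006), Kook and Zhang (2025), and Kook and Vempala (2026). These guarantees assume convexity and some information about the size of the body, and they leave an error that is small but not zero.

On a finite space, such an error can be removed. Extending an idea of Jerrum, Valiant, and Vazirani (1986), G\"obel, Liu, Manurangsi, and Pappik (2024) turn a rapidly mixing chain into an exact sampler by very occasionally performing an exhaustive computation. I use their device in Section~\ref{sub-lat}, together with a lattice walk of the kind introduced by Applegate and Kannan (1991). For a body known to be convex and to lie between two given balls, exact sampling is a fairly direct consequence of these ideas. What is new here is that exactness is obtained with no such knowledge, by an update that stays reversible on every other set.

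Independent draws from the density itself are provided in one dimension by adaptive rejection sampling (Gilks and Wild 1992), when $f$ is log-concave. Gilks, Best, and Tan (1995) modified this method so that it remains a valid update for other densities. Chewi, \textit{et al} (2022) found the optimal number of evaluations for smooth, strongly log-concave densities on the line. Multivariate rejection methods exist (Leydold 1998), but are limited to low dimensions. Theorem~\ref{thm-indep} below is a counterpart of the method of Gilks, Best, and Tan that has polynomial cost in any dimension.

\section{The idea of exact multivariate slice sampling}\label{sec-idea}

Let $S\subset\RR^n$ be a Borel set whose volume, $|S|$, is positive and finite. We can learn about $S$ only by testing whether points belong to it. For a slice, each test is one evaluation of $f$.

I will say that a point $x$ has \textit{clearance} $t>0$ if the $2n$ points $x\pm te_i$ are all in $S$, where $e_1,\ldots,e_n$ are the coordinate vectors. Let $a(x)$ be the least integer $a\ge0$ for which $x$ has clearance $2^{-a}$. A convex set of positive, finite volume is bounded, and for such a set I define
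\[
  R=\max\Big(1,\ \sup_{x\in S}|x|\Big),\qquad \Lambda=n+\log R+\log^+(1/|S|).
\]
Throughout, $C$ denotes an absolute constant, whose value may change from one occurrence to the next.

\begin{theorem}\label{thm-main}
There is a randomized procedure, using only membership tests for $S$, that takes a point $x_0\in S$ to a point $x_1\in S$ and has the following properties.
\begin{enumerate}
\item[1)] For every $S$, and almost every $x_0$, it terminates with probability one. It satisfies detailed balance with respect to the uniform distribution on $S$.
\item[2)] If $S$ is convex, then for every $x_0$ in its interior, $x_1$ is exactly uniformly distributed on $S$.
\item[3)] If $S$ is convex, the expected number of tests is at most $C\,(\Lambda+a(x_0))^C$. Averaged over $x_0$ uniform on $S$, it is at most $C\Lambda^C$.
\end{enumerate}
\end{theorem}

A natural first attempt would be to explore the slice from $x_0$, choose coordinates in which it is roughly round, and run a long random walk. This fails in two ways. The walk is never exactly uniform. Also, the coordinates depend on $x_0$, which destroys detailed balance when $S$ is not convex. One could reject the new point unless it would have led to the same coordinates, as Neal does for doubling, but any such rejection on a convex slice would spoil exactness.

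We therefore need coordinates that, on a convex slice, are \textit{the same from every starting point}. The update has three steps.
\begin{enumerate}
\item[\textit{a)}] Starting from $x_0$, find an `anchor', which describes a small ball within the slice. If the slice is convex, the anchor does not depend on $x_0$.
\item[\textit{b)}] Using the anchor, but not $x_0$, find an ellipsoid that approximates the slice.
\item[\textit{c)}] Lay a finite lattice over the ellipsoid. Run a reversible chain on its cells until it produces a point of the slice that has the same anchor as $x_0$. If the slice is convex, successive states of this chain are independent.
\end{enumerate}

I will use four published results. Write $B(z,r)$ for a closed ball, and $B$ for $B(0,1)$. The first two results concern deterministic algorithms that are given a membership test for a convex set $K\subset\RR^k$, along with rational $z$, $r$, and $r'$ such that the closure $\bar K$ satisfies $B(z,r)\subset\bar K\subset B(0,r')$. Both run in time polynomial in $k$ and the number of bits in their input. They are from Gr\"otschel, Lov\'asz, and Schrijver (1988, Sections 4.3, 4.4, and 4.6).

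\medskip\noindent\textbf{Optimization.} Given also a rational $\epsilon\in(0,1)$, one can find a point within distance $\epsilon$ of $\bar K$ whose last coordinate exceeds the minimum of that coordinate over $\bar K$ by at most $\epsilon$.

(The book's version compares only with points lying $\epsilon$ deep in $K$. Running it with $\epsilon'=\epsilon r/(r+2r')$ gives the form above. Indeed, moving a point of $\bar K$ a fraction $\epsilon'/r$ of the way to $z$ puts it $\epsilon'$ deep, and displaces it by at most $2r'\epsilon'/r$.)

\medskip\noindent\textbf{Rounding.} One can find a point $c$ and an invertible matrix $L$ with
\[
  c+(k+1)^{-3/2}LB\ \subset\ \bar K\ \subset\ c+LB .
\]

\noindent\textbf{Isoperimetry} (Lov\'asz and Simonovits 1993). Let $F$ be log-concave on a convex body of diameter $D$, which a polyhedral surface $\Sigma$ divides into parts $Q_1$ and $Q_2$. Then $\int_\Sigma F\ge D^{-1}\min(\int_{Q_1}F,\int_{Q_2}F)$.

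\medskip\noindent\textbf{Conductance} (Sinclair and Jerrum 1989). Let $P$ be a finite transition matrix, reversible with respect to $\pi$, with all $P(u,u)\ge1/2$. Suppose that $\sum_{u\in X,\,v\notin X}\pi(u)P(u,v)\ge\Phi\,\pi(X)$ whenever $\pi(X)\le1/2$. Then for all $u$ and $v$,
\[
  \big|P^N(u,v)/\pi(v)-1\big|\ \le\ (1-\Phi^2/2)^N\big/\min\pi .
\]

The two algorithms will be applied to sets that may not meet their assumptions. If either exceeds its time bound, or returns output of the wrong form, it is stopped, and the step that called it is said to \textit{fail}.

\section{The multivariate update}\label{sec-proc}

At the start of an update, we draw $U$ uniformly from $[0,1)^n$, and $V_1,V_2,\ldots$ uniformly from $B$, all independently. (The $V_k$ are generated only when needed.) I call these values the \textit{seed}. The seed does not depend on $x_0$, and stays fixed for the whole update. If step (a) or (b) fails when started from $x_0$, we set $x_1=x_0$.

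I first describe the three steps, then prove that they are valid for every slice, and finally consider convex slices.

\subsection{Finding an anchor}\label{sub-anchor}

A convex slice has a distinguished interior point, found by minimizing
\[
  g(z,t)=|z|^2+t^2+1/t
\]
over pairs for which $z$ has clearance $t$. The last term keeps $z$ away from the boundary. The other terms make the minimizer unique, and confine the search to a known bounded region, even though no bound on $S$ is known.

We can only approximate this point, and the approximation will depend on where we start. To remove the dependence, we round to a grid using a random offset, increasing the precision until the result of rounding is certain. Random offsets have been used to make a computation reproducible by Saks and Zhou (1999) and by Impagliazzo, Lei, Pitassi, and Sorrell (2022).

The anchor of a point $x\in S$ is found as follows.
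\begin{enumerate}
\item[1)] Find $a=a(x)$ by trying $a=0,1,2,\ldots$ in turn. Set
\[
  G=\lceil|x|^2\rceil+2^{a+1}+3,\qquad r_0=1/(40nG^2),
\]
and let $\bar s$ be the least integer with $2^{\bar s}>(n+1)G$.
\item[2)] Define the following set, for which a membership test takes at most $2n$ tests of $S$:
\[
  \mathcal K=\{(z,t,h)\in\RR^{n+2}:\ t>0,\ z\mbox{ has clearance }t,\ g(z,t)\le h\le G\}.
\]
Let $\hat z(\delta)$ be the $z$ part of the point returned by the optimization algorithm for $\mathcal K$, with $\epsilon=\delta^2/8$. The algorithm is given outer radius $2G$ and inner radius $r_0$. As centre, it is given $(x,2^{-a-1},G-1)$, with each coordinate rounded to the nearest multiple of $r_0/(n+2)$.
\item[3)] For $s=0,1,\ldots,\bar s$, do the following.
\begin{enumerate}
\item[\textit{i)}] Compute $p=2^s\hat z(2^{-s-j})+U$ for $j=1,2,\ldots$, until every coordinate of $p$ is more than $2^{-j}$ from the nearest integer.
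\item[\textit{ii)}] Set $z=2^{-s}\lfloor p\rfloor$, rounding down in each coordinate. If $z$ has clearance $2^{-s}$, stop, and return the anchor $(z,s)$.
\end{enumerate}
\item[4)] If no anchor has been returned, fail.
\end{enumerate}
Note that only countably many anchors are possible.

\subsection{Finding an ellipsoid}\label{sub-ell}

Given the anchor $(z,s)$, we enlarge a ball around $z$ by doubling. Put $r=2^{-s}/n$ and $\beta=(n+1)^{3/2}$. For $k=1,2,\ldots$, do the following.
\begin{enumerate}
\item[1)] Apply the rounding algorithm to $S\cap B(z,2^k)$, with inner ball $B(z,r)$ and outer radius $\lceil|z|\rceil+2^k$, obtaining $c$ and $L$. Fail if $L$ has a singular value less than $r$.
\item[2)] If the largest singular value, $\|L\|$, is at most $2^{k-2}$, stop, and return $(c,L)$.
\item[3)] Otherwise, test the point $c+LV_k/\beta$, and fail if it is not in $S$.
\end{enumerate}
The last test serves only to ensure termination when $S$ is not convex. The outcome of this procedure is determined by $S$, the anchor, and the seed.

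\subsection{A lattice update that corrects its own error}\label{sub-lat}

We now change coordinates, by an affine map taking $c+LB/\beta$ to $B(0,\rho)$, where $\rho=n^{3/2}$. I continue to write $S$ for the slice in the new coordinates. Let
\[
  b=\lceil\beta\rho\rceil,\qquad W=\{-b,\ldots,b\}^n,\qquad w=(2b+1)^n,\qquad D=(2b+1)\sqrt n .
\]
The \textit{cell} of $u\in W$ is $u+[-\frac12,\frac12)^n$. The $w$ cells fill a cube, $Q$, of diameter $D$.

For $u\in W$, let $\ell(u)$ be the least $i\in\{0,\ldots,b\}$ for which
\[
  u\,\big/\,\big(1+(i+1)/n\big)\ \in\ S,
\]
with $\ell(u)=b$ if there is no such $i$. Give $u$ the weight $m(u)=e^{-2\ell(u)}$, which takes at most $b+1$ tests to compute. Let $\pi$ be the distribution on $W$ proportional to $m$.

Let $P$ be the following Metropolis chain for $\pi$. With probability $1/2$, it stays where it is. Otherwise, it proposes one of the $2n$ neighbouring lattice points, $v$, at random, and accepts with probability $\min(1,m(v)/m(u))$, always rejecting points outside $W$. Set
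\[
  \eta=w^{-4},\qquad N=\big\lceil 32e^8n^2D^2\,(2b+5\log w)\big\rceil .
\]
A \textit{lattice update} from $u$ is done as follows.
\begin{enumerate}
\item[1)] With probability $1-\eta$, simulate $N$ steps of $P$.
\item[2)] Otherwise, compute all the weights and the whole matrix $P^N$, and check whether
\begin{equation}\label{eq-check}
  (1-\eta)\,P^N(u',v')\ \le\ \pi(v')\qquad\mbox{for all }u',v'\in W .
\end{equation}
If so, draw $v$ with probability $[\pi(v)-(1-\eta)P^N(u,v)]\,/\,\eta$; these numbers are non-negative and sum to one. If not, simulate $N$ steps of $P$.
\end{enumerate}

Whether (\ref{eq-check}) holds does not depend on $u$. The transition matrix of a lattice update is therefore
\begin{equation}\label{eq-T}
  T(u,v)=\begin{cases}\pi(v)&\mbox{if (\ref{eq-check}) holds,}\\ P^N(u,v)&\mbox{otherwise.}\end{cases}
\end{equation}
In both cases, $m(u)T(u,v)=m(v)T(v,u)$. The procedure almost never finds out which case it is in, and it does not need to.

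The expected number of tests in one lattice update is at most
\begin{equation}\label{eq-latcost}
  (N+1+\eta w)(b+1)\ \le\ (N+2)(b+1),
\end{equation}
which is polynomial in $n$. The expected arithmetic in the second branch, of order $\eta w^3\log N$, is negligible.

\subsection{Sampling from the acceptable part of the slice}\label{sub-samp}

Let $\theta$ be the anchor of $x_0$. The set of acceptable points is
\[
  A_\theta=\{x\in S:\ \mbox{$x$ has anchor $\theta$, and lies in a cell of weight one}\},
\]
where the cells and weights are those derived from $\theta$. If $x_0\notin A_\theta$, we set $x_1=x_0$. Otherwise, we start at the cell containing $x_0$, and repeat the following until a point is accepted.
\begin{enumerate}
\item[1)] Perform a lattice update, moving to a cell $v$.
\item[2)] Draw $x$ uniformly from this cell.
\item[3)] If $m(v)=1$ and $x\in S$, find the anchor of $x$, using the original coordinates and the same seed. If it is $\theta$, accept $x$ as $x_1$.
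\end{enumerate}
After a rejection, the next lattice update starts from $v$, not from the original cell. This is needed for detailed balance.

\subsection{Correctness for arbitrary slices}\label{sub-correct}

I now prove part (1) of Theorem~\ref{thm-main}, beginning with termination.

Translation is continuous in $L^1$, so the volume of the set of $x\in S$ lacking clearance $t$ tends to zero with $t$. Hence $a(x)$ is finite for almost every $x\in S$. The points $\hat z(\delta)$ do not depend on $U$. For given $x$ and $s$, therefore,
\begin{equation}\label{eq-round}
  \Pr(\mbox{loop \textit{(i)} of Section~\ref{sub-anchor} continues past $j$})\ \le\ 2n\,2^{-j}.
\end{equation}
Only finitely many values of $s$ are tried, so the search for an anchor ends with probability one.

In Section~\ref{sub-ell}, the values of $c$ and $L$ at stage $k$ do not depend on $V_k$. If the third instruction is reached, the ellipsoid $c+LB/\beta$ has volume at least $|B|\,\beta^{-n}r^{n-1}2^{k-2}$. The probability of going on to stage $k+1$ is at most $|S|$ divided by this volume, which tends to zero. This procedure therefore also ends with probability one.

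By Fubini's theorem, and since there are countably many anchors, almost every seed is such that step (a) terminates for almost every $x\in S$, and step (b) terminates for every anchor. Fix such a seed. The sets $A_\theta$, for those $\theta$ for which step (b) succeeds, are disjoint. Points in none of them do not move. It is thus enough to show that step (c) terminates, and is reversible with respect to volume, within each $A=A_\theta$. We may work in the lattice coordinates, since an affine map multiplies all volumes by the same factor.

For $x$ in the cell of $u$ and $x'$ in the cell of $v$, write $m(x)=m(u)$ and $H(x,x')=T(u,v)$. The points drawn in step (c) form a Markov chain on $Q$ with transition density $H$. By (\ref{eq-T}),
\begin{equation}\label{eq-sym}
  m(x)H(x,x')=m(x')H(x',x).
\end{equation}
This chain has the finite invariant measure $m(x)\,dx$. By Poincar\'e's recurrence theorem, it returns to $A$ with probability one from almost every point of $A$. Each point drawn has a density, so each test for acceptability also terminates with probability one.

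The accepted point is the point of first return to $A$. Its density is
\[
  H_A(x_0,x_1)=\sum_{k=0}^\infty\ \int_{(Q\setminus A)^k}H(x_0,\xi_1)\,H(\xi_1,\xi_2)\cdots H(\xi_k,x_1)\,d\xi_1\cdots d\xi_k ,
\]
where the term for $k=0$ is $H(x_0,x_1)$. Applying (\ref{eq-sym}) to each factor reverses the path, so $m(x_0)H_A(x_0,x_1)=m(x_1)H_A(x_1,x_0)$. Since $m=1$ on $A$, the density $H_A$ is symmetric. This gives detailed balance for the fixed seed. The seed is independent of $x_0$, so detailed balance still holds after averaging over it.

\subsection{Exactness and cost for convex slices}\label{sub-convex}

Suppose now that $S$ is convex, with closure $K$. Recall that the interior of $K$ is contained in $S$. Also, if $z$ has clearance $t$, then $S$ contains the convex hull of the points $z\pm te_i$, which is $\{z':\|z'-z\|_1\le t\}$.

\paragraph{All interior points have the same anchor.}
The set of $(z,t)$ with $t>0$ and all $z\pm te_i\in K$ is convex, and its intersections with the sublevel sets of $g$ are compact. So $g$ has a minimizer, $(z^*,t^*)$, over this set, with value $g^*$. Since $g(z,t)-|z|^2-t^2$ is convex, the minimizer is unique, and
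\begin{equation}\label{eq-strong}
  g(z,t)\ \ge\ g^*+|z-z^*|^2
\end{equation}
throughout the set. The point $z^*$ depends only on $S$.

Let $x$ be interior to $S$, so that $a=a(x)$ is finite. We must check that the optimization algorithm is given correct information. The set $\mathcal K$ is convex, and lies in $B(0,2G)$. Put $t_0=2^{-a-1}$, so that $t_0\ge1/G$ and $g(x,t_0)\le G-2$. Consider any $(z,t,h)$ within $2r_0=1/(20nG^2)$ of $(x,t_0,G-1)$. Then
\[
  \|z\pm te_i-x\|_1\ \le\ t_0+2r_0(\sqrt n+1)\ <\ 2t_0 ,
\]
so $z$ has clearance $t$. Compared with their values at $(x,t_0)$, the quantity $|z|^2+t^2$ changes by at most $2r_0(2\sqrt G+2r_0)\le0.1$, and $1/t$ changes by at most $2r_0\cdot2G^2\le0.1$. Hence $g(z,t)\le G-1.8\le h\le G$. This shows that $\mathcal K$ contains the ball of radius $2r_0$ about $(x,t_0,G-1)$, and so also the ball of radius $r_0$ about the rounded centre.

The closure of $\mathcal K$ is obtained by replacing $S$ with $K$ in its definition, as is seen by approaching any point of the latter set along the segment from $(x,t_0,G-1)$. The minimum of $h$ over this closure is therefore $g^*$. The algorithm returns a point within $\epsilon$ of some $(z,t,h)$ in the closure with $g(z,t)\le h\le g^*+2\epsilon$. By (\ref{eq-strong}), for $\delta\le1$,
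\[
  |\hat z(\delta)-z^*|\ \le\ \epsilon+\sqrt{2\epsilon}\ =\ \delta^2/8+\delta/2\ \le\ \delta .
\]

In loop \textit{(i)}, it follows that $p$ is within $2^{-j}$ of $2^sz^*+U$. With probability one, no coordinate of $2^sz^*+U$ is an integer for any $s$, and the loop then ends from every interior $x$. The point tested in \textit{(ii)} is
\[
  z_s=2^{-s}\lfloor2^sz^*+U\rfloor ,
\]
which does not depend on $x$. Moreover, $1/t^*\le g^*\le G$, so for $s=\bar s$,
\[
  \|z_s\pm2^{-s}e_i-z^*\|_1\ \le\ (n+1)\,2^{-s}\ <\ 1/G\ \le\ t^* .
\]
These points are interior to $K$, so the test succeeds for some $s\le\bar s$. The anchor is thus $(z_s,s)$ for the least $s\ge0$ at which $z_s$ has clearance $2^{-s}$. It is the same for every interior $x$.

\paragraph{The ellipsoid encloses the slice.}
Since $z$ has clearance $2^{-s}$, the ball $B(z,r)$ lies in $S$. The rounding algorithm is therefore given correct information. Its outer ellipsoid contains $B(z,r)$, so no singular value of $L$ is below $r$. Its inner ellipsoid lies in $K$, so the test point is in $S$ with probability one. Hence step (b) does not fail.

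The inclusion of the inner ellipsoid in $K$ also gives $\|L\|\le\beta R$, so the procedure stops by the time $2^{k-2}\ge\beta R$. When it stops, $S\cap B(z,2^k)$ has diameter at most $2^{k-1}$. As $S$ is convex and contains $z$, it then has no point outside $B(z,2^k)$. In the lattice coordinates, we therefore have
\[
  B(0,\rho)\ \subset\ K\ \subset\ B(0,\beta\rho)\ \subset\ Q .
\]

\paragraph{The weights are close to a log-concave function.}
In these coordinates, let $\gamma(x)=\inf\{\lambda>0:x\in\lambda K\}$, and put
\[
  \phi(x)=n\,(\gamma(x)-1)^+,\qquad F(x)=e^{-2\phi(x)} .
\]
The function $\gamma$ is convex, with Lipschitz constant at most $1/\rho$. So $F$ is log-concave, and $\phi$ has Lipschitz constant at most $1/\sqrt n$. It follows that $\phi(u)\le b$ for $u\in W$, and that $|\phi(x)-\phi(u)|\le1/2$ for $x$ in the closed cell of $u$.

The point $u/(1+(i+1)/n)$ is in $S$ if $i+1>\phi(u)$, and is not in $S$ if $i+1<\phi(u)$. Hence $\phi(u)-1\le\ell(u)\le\phi(u)$. A cell that meets $S$ has $\phi(u)\le1/2$, so its weight is one. For any $x$ in the closed cell of any $u\in W$,
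\begin{equation}\label{eq-mF}
  e^{-3}\,m(u)\ \le\ F(x)\ \le\ e\,m(u).
\end{equation}
Since $\{\phi\le\tau\}=(1+\tau/n)K$ for $\tau\ge0$, we also have
\begin{equation}\label{eq-mass}
  \sum_{u\in W}m(u)\ \le\ e^3\!\int F\ =\ e^3\,|S|\int_0^\infty 2e^{-2\tau}(1+\tau/n)^n\,d\tau\ \le\ 2e^3\,|S| .
\end{equation}

\paragraph{The lattice update is exact.}
Take $X\subset W$ with $\pi(X)\le1/2$. Each pair of neighbours $u\in X$, $v\in W\setminus X$ shares a face of unit area, and these faces make up the surface $\Sigma$ between the cells of $X$ and the rest of $Q$. For such a pair, $m(u)P(u,v)=\min(m(u),m(v))/4n$. Using (\ref{eq-mF}), then isoperimetry, and then (\ref{eq-mF}) again,
\[
  \sum_{u\in X,\,v\notin X}m(u)P(u,v)\ \ge\ \frac1{4ne}\int_\Sigma F\ \ge\ \frac1{4ne^4D}\sum_{u\in X}m(u) .
\]
We may thus take $\Phi=1/(4e^4nD)$ in the conductance bound. As $\min\pi\ge e^{-2b}/w$, our choice of $N$ gives
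\[
  P^N(u,v)/\pi(v)-1\ \le\ w\,e^{2b}\,e^{-N\Phi^2/2}\ \le\ w^{-4}\ =\ \eta .
\]
Since $(1-\eta)(1+\eta)\le1$, condition (\ref{eq-check}) holds, and so $T(u,v)=\pi(v)$.

The points drawn in step (c) are consequently independent, with density proportional to $m(x)$, which is constant on $S$. Every interior point of $S$, including $x_0$, is in $A_\theta$. The first point drawn that falls in $S$ is therefore accepted with probability one, and is uniform on $S$, whatever the values of $x_0$ and the seed. This proves part (2).

\paragraph{The expected cost is polynomial.}
We have $\log G\le C(\Lambda+a(x))$, and the same bound for $\bar s$. Stage $j$ of loop \textit{(i)} therefore takes time polynomial in $\Lambda+a(x)+j$. By (\ref{eq-round}), finding the anchor of $x$ has expected cost at most $C(\Lambda+a(x))^C$.

The anchor has $s\le\bar s$ and $|z|\le R$, and step (b) has at most $C\Lambda$ stages. Its cost is thus at most $C(\Lambda+a(x_0))^C$. By (\ref{eq-mass}), the number of repetitions in step (c) is geometric with mean at most $2e^3$. The expected cost of each lattice update is bounded by (\ref{eq-latcost}).

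Only one further anchor is computed, that of $x_1$, which is uniform on $S$ and independent of the seed. It remains to bound the moments of $a(x)$ for uniform $x$, in the original coordinates. Each line parallel to an axis meets $S$ in an interval, and each projection of $S$ along an axis has area at most $(2R)^{n-1}$. Hence
\[
  \Pr(a(x)>i)\ \le\ 2n\,2^{-i}\,(2R)^{n-1}/\,|S| .
\]
So $a(x)$ is at most $C\Lambda^2$ plus a variable with a geometric tail, and the expectation of $(\Lambda+a(x))^C$ is bounded by a polynomial in $\Lambda$. This gives both bounds in part (3), and completes the proof of Theorem~\ref{thm-main}.

\section{Sampling from densities}\label{sec-dens}

Let $f$ be a non-negative Borel function on $\RR^n$, with $Z=\int f$ positive and finite. Costs will be stated in terms of
\[
  M=\sup_x\ f(x)\,(1+|x|^2)^{(n+1)/2}.
\]
Up to a factor depending only on $n$, the ratio $M/Z$ is the expected number of trials for rejection sampling from a standard multivariate Cauchy distribution. Only its logarithm will matter here, and $M$ need not be known.

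\subsection{Ensuring ergodicity}\label{sub-erg}

On a slice that is not convex, the update of Theorem~\ref{thm-main} may rarely move. This is easily repaired. Call that update $E$, defining it to stay put on the null set where it might not terminate. Let $J$ be any other update that is reversible for the uniform distribution on $S$. Then $JEJ$ is reversible too, and if $S$ is convex, its output is uniform for almost every starting point.

Furthermore, as $E$ is a contraction on $L^2(S)$, every $\psi\in L^2(S)$ satisfies
\[
  \langle\psi,JEJ\psi\rangle=\langle J\psi,EJ\psi\rangle\le\|J\psi\|^2=\langle\psi,J^2\psi\rangle .
\]
On every slice, the Dirichlet form of $JEJ$ is therefore at least that of two updates by $J$. We could take $J$ to be Neal's hyperrectangle method, for instance, so that none of its ability to move on multimodal slices is lost.

Below, I take $J$ to be a Metropolis update with a Gaussian proposal, and call $JEJ$ the \textit{full update}. This adds two tests. Because of its final step, the full update reaches every subset of $S$ of positive volume with positive probability, from every point of $S$. The chains in the next two theorems can therefore reach every set of positive probability under $f$ in one step. They are thus irreducible and aperiodic, and so converge in total variation from almost every starting point (Tierney 1994, Theorem~1). I will call such a chain ergodic.

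\subsection{The ideal slice sampler}

Recall that $f$ is quasi-concave if all its slices are convex.

\begin{theorem}\label{thm-ideal}
Draw $y$ uniformly from $(0,f(x_0))$, and apply the full update to the slice $S_y=\{x:y<f(x)\}$. For every $f$, the resulting chain is reversible with respect to $f/Z$, and is ergodic. If $f$ is quasi-concave, its transitions from almost every point are exactly those of the ideal slice sampler. If also $M<\infty$, the expected number of evaluations per iteration in equilibrium is at most $C\,(n+\log^+(M/Z))^C$.
\end{theorem}

In equilibrium, $y$ has density $|S_y|/Z$, and $x_0$ is uniform on $S_y$ given $y$. Reversibility and exactness follow by applying Theorem~\ref{thm-main} for each $y$.

For the cost, note that $y\le M$, and that $S_y$ lies in the ball of radius $(M/y)^{1/(n+1)}$ about the origin. For $t\ge1$, we therefore have
\[
  \Pr(R>t)\ \le\ \frac{|B|}{Z}\int_0^{Mt^{-(n+1)}}\!\!(M/y)^{n/(n+1)}\,dy\ =\ \frac{(n+1)\,|B|\,M}{Z\,t},
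\]
and also $\Pr(|S_y|<1/t)\le M/(Zt)$. So $\Lambda$ is at most $C(n+\log^+(M/Z))$ plus a variable with an exponential tail. Averaging the bound $C\Lambda^C$ over $y$ completes the proof.

\subsection{Independent draws from the density}

Even the ideal slice sampler produces dependent points, since the level changes only gradually. We can avoid this by updating $x$ and $y$ together, over the whole region under the graph of $f$. This region is seldom convex, but it often becomes so after the `ratio of uniforms' transformation (Kinderman and Monahan 1977; Wakefield, Gelfand, and Smith 1991),
\[
  (x,y)\ \longmapsto\ (u,v)=\big(y^{1/(n+1)}x,\ y^{1/(n+1)}\big).
\]
Karawatzki, Leydold, and P\"otzelberger (2005) exploited this convexity for approximate sampling by hit-and-run. The transformed region is
\[
  S_f=\{(u,v)\in\RR^n\times(0,\infty):\ v^{n+1}<f(u/v)\}.
\]

\begin{theorem}\label{thm-indep}
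Draw $y$ uniformly from $(0,f(x_0))$, transform $(x_0,y)$ as above, apply the full update to $S_f$, and let $x_1$ be the ratio $u/v$ for the resulting point. For every $f$, this chain is reversible with respect to $f/Z$, and is ergodic. If $f^{-1/(n+1)}$ is convex, then for almost every $x_0$, the distribution of $x_1$ is exactly $f/Z$. In this case $M$ is finite, and the expected number of evaluations in equilibrium is at most $C\,(n+\log^+M+\log^+(1/Z))^C$.
\end{theorem}

Here $f^{-1/(n+1)}$ is taken to be $+\infty$ where $f$ is zero. To prove the theorem, observe that $du\,dv=dx\,dy/(n+1)$. The uniform distribution under the graph of $f$ thus corresponds to the uniform distribution on $S_f$, and $|S_f|=Z/(n+1)$. In equilibrium, the points of $S_f$ before and after the update are exchangeable, and hence so are $x_0$ and $x_1$.

Write $\Psi=f^{-1/(n+1)}$, so that $S_f=\{(u,v):v>0,\ v\Psi(u/v)<1\}$. If $\Psi$ is convex, so is $v\Psi(u/v)$, and hence so is $S_f$. Theorem~\ref{thm-main} then gives exactness. Finally,
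\[
  |(u,v)|^{n+1}=y\,(1+|x|^2)^{(n+1)/2},
\]
so the supremum of $|(u,v)|$ over $S_f$ is $M^{1/(n+1)}$. This is finite because $S_f$ is convex with positive, finite volume. The cost bound follows from part (3) of Theorem~\ref{thm-main}, in dimension $n+1$.

The condition on $f$ holds for every log-concave density, with no assumption of smoothness. It also holds for every multivariate $t$ distribution with at least one degree of freedom. It is inherited by conditional distributions, so for such densities we can perform true Gibbs sampling on blocks of any size.

\section{Discussion}\label{sec-disc}

The table below compares ways of updating a point within a slice in $n>1$ dimensions.

\begin{center}
\begin{tabular}{lccc}\hline
 & \em Valid for & \em Exact for & \em Retrospective \\
 & \em all slices? & \em convex slices? & \em tuning allowed? \\ \hline
Hyperrectangles with shrinkage & Yes & No & No \\
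Sampling along a random line & Yes & No & Of the width, if convex \\
Rejection from a box & Yes & If the box encloses $S$, & If the box encloses $S$ \\
 & & at exponential cost & \\
The update of this paper & Yes & At polynomial cost & If convex \\ \hline
\end{tabular}
\end{center}

The tuning parameters of the new update are the origin and axes of the coordinate system, together with the constant multiplying $f$ in Theorem~\ref{thm-indep}. Under the convexity conditions of Theorems~\ref{thm-ideal} and~\ref{thm-indep}, these affect the cost but not the distribution of the new point. They can then be chosen from past iterations, just as Neal's width parameter can for a unimodal density on the line.

Some condition on shape is necessary for exactness. Consider any procedure that terminates when $S$ is a cube. With probability at least $3/4$, its tests and its output all lie in some fixed bounded region. Adding a second cube of equal size outside this region leaves those runs unchanged, so the output cannot be uniform on the union.

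Similarly, Theorem~\ref{thm-indep} cannot be extended to all quasi-concave densities. Start with a standard Gaussian $f$, and a bounded region as above. Within a huge ball about the origin, replace $f$ by $\max(f,\epsilon)$, where $\epsilon$ is below the least value of $f$ in the bounded region. The new density is quasi-concave, and most of its mass can be made to lie where the procedure seldom goes.

The main weakness of these results is the degree of the polynomial. I have chosen the simplest walk whose rate of convergence can be guaranteed in advance, and $N$ is of order $n^{12}$. The optimization and rounding algorithms are also slow. In one dimension, Neal's own procedures are far cheaper. For slices that are not convex, I have proved termination and validity, but no bound on the cost.

The structure of the argument leaves room for improvement. Equation~(\ref{eq-T}) holds for any reversible chain on a finite set, so a faster walk could be substituted without affecting validity. It would be interesting to know whether an update that is valid for all slices, and exact for convex ones, can be made as cheap as the best approximate samplers for convex bodies.

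\section*{References}

\begin{description}
\itemsep 1pt

\item Applegate, D.\ and Kannan, R.\ (1991) ``Sampling and integration of near log-concave functions'', {\em Proceedings of the 23rd ACM Symposium on Theory of Computing}, pp.~156-163.

\item Campbell, T.\ (2026) ``Optimal slice-adaptive tuning of hybrid slice sampling'', arXiv:2609.08172.

\item Chewi, S., Gerber, P., Lu, C., Le Gouic, T., and Rigollet, P.\ (2022) ``The query complexity of sampling from strongly log-concave distributions in one dimension'', {\em Conference on Learning Theory}; arXiv:2105.14163.

\item Dyer, M., Frieze, A., and Kannan, R.\ (1991) ``A random polynomial-time algorithm for approximating the volume of convex bodies'', {\em Journal of the ACM}, vol.~38, pp.~1-17.

\item Gilks, W.~R., Best, N.~G., and Tan, K.~K.~C.\ (1995) ``Adaptive rejection Metropolis sampling within Gibbs sampling'', {\em Applied Statistics}, vol.~44, pp.~455-472.

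\item Gilks, W.~R.\ and Wild, P.\ (1992) ``Adaptive rejection sampling for Gibbs sampling'', {\em Applied Statistics}, vol.~41, pp.~337-348.

\item G\"obel, A., Liu, J., Manurangsi, P., and Pappik, M.\ (2024) ``Perfect sampling from rapid mixing'', arXiv preprint.

\item Gr\"otschel, M., Lov\'asz, L., and Schrijver, A.\ (1988) {\em Geometric Algorithms and Combinatorial Optimization}, Berlin: Springer-Verlag.

\item Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J.\ (2022) ``Reproducibility in learning'', {\em Proceedings of the 54th ACM Symposium on Theory of Computing}.

\item Jerrum, M.~R., Valiant, L.~G., and Vazirani, V.~V.\ (1986) ``Random generation of combinatorial structures from a uniform distribution'', {\em Theoretical Computer Science}, vol.~43, pp.~169-188.

\item Karawatzki, R., Leydold, J., and P\"otzelberger, K.\ (2005) ``Automatic Markov chain Monte Carlo procedures for sampling from multivariate distributions'', Research Report, Wirtschaftsuniversit\"at Wien.

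\item Kinderman, A.~J.\ and Monahan, J.~F.\ (1977) ``Computer generation of random variables using the ratio of uniform deviates'', {\em ACM Transactions on Mathematical Software}, vol.~3, pp.~257-260.

\item Kook, Y.\ and Vempala, S.~S.\ (2026) ``Spectral gaps of hit-and-run and coordinate hit-and-run'', arXiv:2608.16878.

\item Kook, Y.\ and Zhang, M.~S.\ (2025) ``R\'enyi-infinity constrained sampling with $d^3$ membership queries'', {\em ACM-SIAM Symposium on Discrete Algorithms}.

\item \L atuszy\'nski, K.\ and Rudolf, D.\ (2014) ``Convergence of hybrid slice sampling via spectral gap'', arXiv:1409.2709.

\item Leydold, J.\ (1998) ``A rejection technique for sampling from log-concave multivariate distributions'', {\em ACM Transactions on Modeling and Computer Simulation}, vol.~8, pp.~254-280.

\item Lov\'asz, L.\ and Simonovits, M.\ (1993) ``Random walks in a convex body and an improved volume algorithm'', {\em Random Structures and Algorithms}, vol.~4, pp.~359-412.

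\item Lov\'asz, L.\ and Vempala, S.\ (2006) ``Hit-and-run from a corner'', {\em SIAM Journal on Computing}, vol.~35, pp.~985-1005.

\item Natarovskii, V., Rudolf, D., and Sprungk, B.\ (2021) ``Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling'', {\em Annals of Applied Probability}, vol.~31, pp.~806-825.

\item Neal, R.~M.\ (2000) ``Slice sampling'', Technical Report No.~2005, Department of Statistics, University of Toronto; arXiv:physics/0009028. Published in {\em Annals of Statistics} (2003), vol.~31, pp.~705-767.

\item Power, S., Rudolf, D., Sprungk, B., and Wang, A.~Q.\ (2024) ``Weak Poincar\'e inequality comparisons for ideal and hybrid slice sampling'', arXiv:2402.13678.

\item Roberts, G.~O.\ and Rosenthal, J.~S.\ (1999) ``Convergence of slice sampler Markov chains'', {\em Journal of the Royal Statistical Society B}, vol.~61, pp.~643-660.

\item Saks, M.\ and Zhou, S.\ (1999) ``$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$'', {\em Journal of Computer and System Sciences}, vol.~58, pp.~376-403.

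\item Sinclair, A.\ and Jerrum, M.\ (1989) ``Approximate counting, uniform generation and rapidly mixing Markov chains'', {\em Information and Computation}, vol.~82, pp.~93-133.

\item Thompson, M.\ and Neal, R.~M.\ (2010) ``Covariance-adaptive slice sampling'', arXiv:1003.3201.

\item Tierney, L.\ (1994) ``Markov chains for exploring posterior distributions'', {\em Annals of Statistics}, vol.~22, pp.~1701-1762.

\item Wakefield, J.~C., Gelfand, A.~E., and Smith, A.~F.~M.\ (1991) ``Efficient generation of random variates via the ratio-of-uniforms method'', {\em Statistics and Computing}, vol.~1, pp.~129-133.

\end{description}
\end{document}
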